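# Learning from Fuzzy Labels: Optimal Sample Complexity under Unknown Annotators

Claude

*Autonomous unpublished manuscript*

**Abstract**

In learning from fuzzy labels (LFL), each training instance comes with a possibility distribution over the classes instead of its true class. Campagner stated generalization bounds for this problem that require a sample size at least quadratic in $1/\epsilon$, and asked for tighter bounds and matching lower bounds. We provide both, for an annotator that is unknown and may behave differently on every instance, subject only to convex constraints. For realizable problems with Natarajan dimension $d$, we show that the worst-case sample complexity has order $(d+\ln(1/\delta))/(\epsilon\rho_\lambda)$. Here $\rho_\lambda$ is the smallest Hellinger divergence of order $\lambda$ between annotations of different classes, and $\lambda$ is an explicit function of $d,\epsilon,\delta$. The upper and lower bounds match up to an absolute constant for two classes, and up to a factor of order $\ln K$ for $K$ classes. The learner, called Locate and Repair, also succeeds for annotators under which no loss function and no resampling of pseudo labels identifies the true class.

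*Key words:* Weakly Supervised Learning, Fuzzy Labels, Sample Complexity, Credal Sets, Statistical Learning Theory, Possibility Theory

## 1. Introduction

Precise labels are often costly or unavailable, and an annotator may only be able to say how plausible each class is. Learning from fuzzy labels (LFL) represents such a judgement as a possibility distribution. It covers semi-supervised learning, superset learning and learning from noisy labels. A basic question is how many fuzzy labels are needed to learn the true ones.

Campagner [5] studied this question for generalized risk minimization (GRM) [12] and for an ensemble method called Random Resampling-based Learning (RRL). The main finite-sample result of that work, Theorem 3.5, bounds the generalization gap of RRL by building on a bound for GRM, Theorem 3.1. Both bounds decay no faster than $m^{-1/2}$ in the sample size $m$. Both are vacuous if some wrong class always receives a positive degree. Tighter bounds and matching lower bounds were left open.

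Sharper results are known for particular forms of supervision. These include precise labels [9, 16, 19], superset labels [14], and binary labels under Massart or Tsybakov noise [10, 15, 18]. The closest general work is that of Wu, Grama and Szpankowski [21], whose model we adopt: the observation is drawn from an unknown member of a convex set of distributions determined by the true class. They relate the number of online mistakes to the ordinary Hellinger gap between these sets. As we will see, that gap does not determine the PAC sample complexity up to constants.

In this article we determine the sample complexity for every such model. In particular, we prove that:

1. it equals the supervised sample complexity divided by a Hellinger divergence whose order depends on $d,\epsilon,\delta$, with no logarithmic loss in these parameters or in the quality of the annotator (Theorem 3.1);
2. loss minimization and resampling of pseudo labels fail to identify the true class in some learnable models (Proposition 3.1);
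3. for the parameters used in [5], the sample complexity has a closed form, which improves the dependence $(\epsilon\theta)^{-2}$ on accuracy and hardness to $(\epsilon\theta)^{-1}$ and identifies the whole learnable region (Corollary 4.1).

To our knowledge, Theorem 3.1 is the first characterization of this precision for general unknown, instance-dependent annotators. The result is statistical: we do not claim that our learner is computationally efficient.

## 2. Background

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Hypothesis classes are taken to be countable, and ties are broken by a fixed enumeration, so that measurability plays no role.

### 2.1. Possibility Distributions and Hellinger Divergences

Let $Y$ be a set of $K\ge2$ classes. A *fuzzy label* is a map $\pi:Y\to[0,1]$ with $\max_y\pi(y)=1$. The set of fuzzy labels is $\mathcal F(Y)$.

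**Definition 2.1.** For distributions $P,Q$ with densities $p,q$ and $\lambda\in(0,1/2]$, the *Hellinger divergence of order $\lambda$* is $H_\lambda(P,Q)=1-\int p^{1-\lambda}q^\lambda$.

The quantity $1-H_\lambda$ is multiplicative over products. Moreover, for every event $B$,

$$2\lambda H_{1/2}\le H_\lambda\le 2H_{1/2},\tag{1}$$

$$1-H_\lambda(P,Q)\le Q(B)^\lambda+P(B^c)^{1-\lambda},\tag{2}$$

$$H_\lambda(P,Q)\ge \frac{P(B)}8\min\Big\{1,\lambda\ln\frac{P(B)}{Q(B)}\Big\}\quad\text{if }P(B)\ge10\,Q(B).\tag{3}$$

Eq. (1) holds because the defining expression is nonnegative and concave in $\lambda\in(0,1)$. Eq. (2) is Hölder's inequality on $B$ and $B^c$. For Eq. (3), write $H_\lambda$ as the integral of the nonnegative function $(1-\lambda)p+\lambda q-p^{1-\lambda}q^\lambda$. Restricting to $B$ and using Hölder's inequality gives $H_\lambda\ge P(B)(1-\lambda-e^{-\lambda x})$, where $x=\ln(P(B)/Q(B))\ge2$. With $c=\min\{1,\lambda x\}$, we have $1-e^{-\lambda x}\ge(1-1/e)c$ and $\lambda\le c/2$.

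### 2.2. Supervised Learning and Learning Theory

Let $\mathcal H\subseteq Y^X$ have Natarajan dimension at most $d\ge1$. The number of its restrictions to $N$ points is at most [11]

$$\sum_{j\le d}\binom Nj K^{2j}\le\sum_{j\le d}\frac{(NK^2)^j}{j!}\le\big(e(1+NK^2/d)\big)^d.\tag{4}$$

We use two standard consequences. First, under every distribution, $\mathcal H$ has an $\eta$-cover in the disagreement metric of size at most $(CK/\eta)^{Cd}$, by the argument of [7]. Second, for fixed $g:X\to Y$, the intersections of at most $l$ sets $\{h\ne g\}$, $h\in\mathcal H$, form a class of VC dimension $\lesssim l\ln(2l)\,d\ln K$ [3].

The next lemma is a standard localization bound.

**Lemma 2.1.** *Let $(x_i,\omega_i)_{i\le n}$ be i.i.d. Let $f_h(x,\omega)=G(x,\omega,h(x))$, where $|G|\le4$ and $\mathbb Ef_h^2\le4\,\mathbb Ef_h$ for all $h\in\mathcal H$. Let $V=\mathbb E\max_uG(x,\omega,u)^2$, $a>0$ and $z\ge1$. With probability at least $1-e^{-z}$, every $h\in\mathcal H$ satisfies*

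$$\mathbb Ef_h\le\frac2n\sum_if_h(x_i,\omega_i)+C\Big(a+\frac{d\ln(K(1+V/a))+z}{n}\Big).$$

*Proof.* Put $F=\max_u|G|$ and $b=d\ln(K(1+V/a))$. Since $|f_h-f_{h'}|\le2F\,\mathbb 1[h\ne h']$, the $L_2$ covering numbers at radius $\eta\|F\|$ are at most $(CK/\eta)^{Cd}$ under every distribution.

For a bounded class with uniform covering numbers $(A/\eta)^v$ and second moments at most $\sigma^2\le\|F\|^2$, Corollary 5.1 of [6] bounds the expected largest deviation of empirical from true means by a constant times $\sqrt{\sigma^2b'/n}+b'/n$, where $b'=v\ln(A\|F\|/\sigma)$. For the subclass $\{\mathbb Ef_h\le s\}$ with $s\ge a$, take $\sigma^2=\min\{4s,V\}$. The bound is then $\lesssim\sqrt{sb/n}+b/n$.

Let $s_0=a+C'(b+z)/n$ with $C'$ large, and let $s=2^is_0$ for $i\ge0$. By Talagrand's inequality [4], the largest deviation on this subclass exceeds $s/4$ with probability at most $e^{-cns}$. These probabilities sum to at most $e^{-z}$. For each $h$, use the smallest $s=2^is_0$ with $\mathbb Ef_h\le s$. ∎

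We also need an overlap bound of Rawal and Zhivotovskiy [19, Proposition 2.2], which builds on [1]. Suppose that a deterministic rule maps each sample $S\sim\mathcal D^n$ to a set $B(S)$ that avoids $S$ and belongs to a fixed class of VC dimension $D\ge1$. Their result is that, for independent $S,S'$ and all integers $q\ge1$,

$$\big\|\mathcal D(B(S)\cap B(S'))\big\|_{L_q}\le62400\,(D+q)/n.\tag{5}$$

**Lemma 2.2.** *Suppose that a deterministic rule maps each i.i.d. sample $S=(x_i,\pi_i)_{i\le n}$, with $x_i\sim\mathcal D$, to a set $B(S)\subseteq X$ from a fixed class of VC dimension $D$. Suppose that $x_i\in B(S)$ for at most $s$ indices. For independent $S,S'$ and $z\ge1$, with probability at least $1-e^{-z}$,*

$$\mathcal D(B(S)\cap B(S'))\lesssim(D+s+z)/n.$$

*Proof.* Append an independent uniform variable to each example, so that the distribution on $X\times\mathcal F(Y)\times[0,1]$ has no atoms. Lift $B(S)$ to this space and delete the sample points, which does not change its measure. By Sauer's lemma, deleting at most $s$ points from the sets of the class gives a class of VC dimension $\lesssim D+s$. Apply Eq. (5) with $q=\lceil z\rceil$ and Markov's inequality. ∎

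### 2.3. Fuzzy Labels and Learning Theory

The analysis in [5] assumes that the true class $y$ always has $\pi(y)>0$. It describes the annotator by ambiguity $\alpha$, lower knowledge $k_*$ and falsifiability $\phi$. Given any instance and its true class, these satisfy

$$\Pr(\pi(y)=1)\ge k_*,\qquad\Pr(\pi(u)=1)\le\alpha,\qquad\Pr(\pi(u)>0)\le\phi\qquad(u\ne y).\tag{6}$$

Let $\theta=\log_2\frac{2}{1+\max\{\phi,1-k_*\}}$. The sample size stated for GRM has order

$$\frac1{(\epsilon\theta)^2}\Big(d\ln\frac{dK^2}{(\epsilon\theta)^2}+\ln\frac1\delta\Big).\tag{7}$$

The bound stated for RRL with $n$ base models contains terms of order at least $n^{-1/2}$ and $\sqrt{\max\{n,d\}/(m\theta)}$. We compare with these rates as stated, but do not use them. The next example shows that $\theta>0$ alone cannot support such guarantees.

**Example 2.1.** Consider one instance and two classes.

(a) The true class is 1. The annotator reports $(1,0)$ with probability $1/4$, and $(1/10,1)$ otherwise, so $\theta>0$. The optimistic loss $1-\pi(u)$ has mean $27/40$ for class 1 and $1/4$ for class 2. RRL draws pseudo label 1 with probability $23/80$. Both methods therefore converge to the wrong class.

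(b) The true class is 1 with probability $2/3$. Class 2 is always reported precisely. Class 1 is reported precisely with probability $1/2$, and as $(1,1)$ otherwise. Again $\theta>0$. The three fuzzy labels are equally likely, and remain so if the classes are exchanged. On one of these two problems, any learner has excess risk $1/3$ with probability at least $1/2$.

Part (a) calls for a different algorithm. Part (b) shows that an assumption such as realizability is needed.

## 3. Learning from Fuzzy Labels

We state the main theorem in Section 3.1. Its lower bound is proved in Section 3.2 and its upper bound in Section 3.3.

### 3.1. Learning from Fuzzy Labels: Annotator Models

**Definition 3.1** (Annotator Model, after [21])**.** An *annotator model* is a family $\Gamma=(\Gamma_y)_{y\in Y}$ of nonempty convex sets of distributions on $\mathcal F(Y)$, all having densities with respect to a common probability measure. Its *separation of order $\lambda$* is

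$$\rho_\lambda(\Gamma)=\min_{y\ne u}\ \inf_{P\in\Gamma_y,\,Q\in\Gamma_u}H_\lambda(P,Q).$$

Intuitively, $\Gamma_y$ is a credal set containing the possible behaviours of the annotator on class $y$. The density condition is automatic when degrees come from a finite or countable scale.

**Definition 3.2** (Sample Complexity)**.** An LFL problem is *$(\mathcal H,\Gamma)$-realizable* if $x\sim\mathcal D$ and, for some $h^*\in\mathcal H$, the law of $\pi$ given $x$ belongs to $\Gamma_{h^*(x)}$ for every $x$. The true risk of $g:X\to Y$ is $L(g)=\mathcal D(g\ne h^*)$.

Let $m_\Gamma(d,\epsilon,\delta)$ be the least $m$ with the following property. For every $\mathcal H$ of Natarajan dimension at most $d$, some learner, given $m$ i.i.d. pairs $(x,\pi)$ from any realizable problem, returns $g$ with $L(g)\le\epsilon$ with probability at least $1-\delta$.

The learner knows $\mathcal H$ and $\Gamma$, and may return a classifier outside $\mathcal H$. It does not know $\mathcal D$ or which member of $\Gamma_{h^*(x)}$ is used at $x$.

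**Theorem 3.1** (Sample Complexity of LFL)**.** *There is an absolute constant $c_0>0$ with the following property. Let $\Gamma$ be an annotator model, $d\ge1$ and $\epsilon,\delta\in(0,c_0]$. Put*

$$\lambda=\frac12\cdot\frac{d+\ln(1/\delta)}{d\ln(1/\epsilon)+\ln(1/\delta)}.\tag{8}$$

*Then*

$$\frac{d+\ln(1/\delta)}{\epsilon\,\rho_\lambda(\Gamma)}\ \lesssim\ m_\Gamma(d,\epsilon,\delta)\ \lesssim\ \frac{d\ln K+\ln(1/\delta)}{\epsilon\,\rho_\lambda(\Gamma)}.\tag{9}$$

By Eq. (1), learning is therefore possible exactly when $\rho_{1/2}(\Gamma)>0$. The next result, an instance of Condorcet's classical objection to scoring rules, explains why our learner compares classes in pairs.

**Proposition 3.1.** *There is a model with $K=3$ and $\rho_{1/2}(\Gamma)>0$ such that, for every loss $l(\pi,u)$, some $y\ne u$ and $P\in\Gamma_y$ satisfy $\mathbb E_Pl(\pi,u)\le\mathbb E_Pl(\pi,y)$.*

*Proof.* Use the six fuzzy labels that assign degrees $1,2/3,1/3$ to the classes $a,b,c$, and identify them with rankings. Let $\Gamma_y$ require $P(\pi(y)>\pi(u))\ge3/5$ for each $u\ne y$. Different sets are at total variation distance at least $1/5$, so $\rho_{1/2}>0$.

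Suppose that some loss always strictly favours the true class. Its average over permutations of the classes does so too, and depends only on $\pi(u)$. Give probability $2/5$ to $abc$, and $1/5$ to each of $bca$, $cab$ and $bac$. This law belongs to $\Gamma_a$, but under it $\pi(a)$ and $\pi(b)$ have the same distribution. This is a contradiction. ∎

This covers GRM for class-valued predictions with any aggregation operator. It also covers resampling with any possibility–probability transform: take $l(\pi,u)$ to be minus the probability of drawing $u$.

### 3.2. Learning from Fuzzy Labels: The Lower Bound

We use sparse targets, as in [15, 18]. The role of $H_\lambda$ in tests with unequal error probabilities is known from [17].

*Proof of the lower bound in Theorem 3.1.* Fix $y\ne u$, $P\in\Gamma_y$ and $Q\in\Gamma_u$, and write $H=H_\lambda(P,Q)$. Let $N=\lfloor1/(100\epsilon)\rfloor$ and let $\mathcal D$ be uniform on $[d]\times[N]$. Let $\mathcal H$ consist of the functions that equal $y$ on at most $d$ points and $u$ elsewhere. Its Natarajan dimension is $d$. The annotator uses $P$ on class $y$ and $Q$ on class $u$. For $t\in[N]^d$, let $h_t$ equal $y$ exactly on the points $(j,t_j)$. Suppose that a learner succeeds with $m$ examples.

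*Dependence on $d$.* Let $h_{\hat t}$ be the function of this form closest to the output. On success, $\mathcal D(h_{\hat t}\ne h_t)\le2\epsilon$, so $\hat t$ and $t$ differ in at most $d/100$ coordinates. Take $t$ uniform and $c_0\le1/100$. By averaging, there are $j$ and values of the other coordinates such that $\Pr(\hat t_j\ne t_j)\le1/50$ for uniform $t_j$.

Compare each of these $N$ targets with the target that has no $y$ in block $j$ and is otherwise the same. Apply Eq. (2) to the sample laws, with the disjoint events $\{\hat t_j=a\}$, $a\in[N]$. Averaging over $a$ and using Jensen's inequality gives

$$\Big(1-\frac H{dN}\Big)^m\le N^{-\lambda}+50^{-1/2}.$$

For small $c_0$ we have $N\ge\epsilon^{-1/2}$. Also $\lambda\ge1/(2\ln(1/\epsilon))$. The right side is thus at most $e^{-1/4}+50^{-1/2}<0.93$, and $m\gtrsim dN/H$.

*Dependence on $\delta$.* A greedy packing gives a set $T\subseteq[N]^d$ whose elements differ pairwise in more than $d/2$ coordinates, with $|T|\ge N^d/(2^dN^{d/2})\ge\epsilon^{-d/4}$. The functions $h_t$, $t\in T$, and the constant $u$ are at mutual distance at least $1/N>2\epsilon$. Their success events are therefore disjoint.

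Under the constant target, the success event of some $h_t$ has probability at most $\delta\epsilon^{d/4}$. Eqs. (2) and (8) give

$$(1-H/N)^m\le(\delta\epsilon^{d/4})^\lambda+\delta^{1/2}\le\delta^{1/8}+\delta^{1/2}\le\delta^{1/16}.$$

Hence $m\gtrsim N\ln(1/\delta)/H$. Combine the two bounds and take the infimum of $H$ over $y,u,P,Q$. ∎

### 3.3. A Test-based Approach for Learning from Fuzzy Labels

Fix $\lambda$ as in Eq. (8), and suppose $\rho=\rho_\lambda(\Gamma)>0$. Our learner repeatedly locates the errors of its current classifier and repairs them.

The main difficulty is that the annotator may be much more informative on some instances than on others. Fluctuations on the former can mask errors on the latter. We therefore measure errors by the evidence that they generate, and remove them in stages, starting where that evidence is strongest.

#### 3.3.1. Evidence against a Class

The first lemma follows the Le Cam–Birgé theory of tests between convex sets [2, 13]. For composite tests based on Rényi divergences, see also [20].

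**Lemma 3.1.** *For all $y\ne u$ there is $\xi_{yu}:\mathcal F(Y)\to[-2,2]$ such that*

$$\mathbb E_Q\,e^{\xi_{yu}/(2\lambda)}\le1\qquad\text{for all }Q\in\Gamma_u,\tag{10}$$

$$\mathbb E_P\,\xi_{yu}\ge\tfrac14\max\{\rho,\mathbb E_P\,\xi_{yu}^2\}\qquad\text{for all }P\in\Gamma_y.\tag{11}$$

*Proof.* Put $\kappa=\lambda/(1-\lambda)\le2\lambda\le1$. For $|\xi|\le1$ define

$$\Phi(\xi;P,Q)=\mathbb E_P(1-e^{-\xi})-\kappa\,\mathbb E_Q(e^{\xi/\kappa}-1).$$

Fix $P,Q$. Without the constraint, the integrand is maximized at $\xi=\lambda\ln(p/q)$. The maximum is $p+\kappa q-(1+\kappa)p^{1-\lambda}q^\lambda$, which is nonnegative and has integral at least $\rho$.

If the maximizer exceeds 1, then $qe^{1/\kappa}\le p/e$, and the value at 1 is at least $(1-2/e)p+\kappa q$. If it is below $-1$, then $pe\le qe^{-1/\kappa}\le\kappa q/e$, and the value at $-1$ is at least $p+(1-2/e)\kappa q$. Clipping therefore retains a quarter of the maximum, and $\max_\xi\Phi\ge\rho/4$.

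The set $\{|\xi|\le1\}$ is convex and weakly compact in $L_2$ of the common measure. On it, $\Phi$ is concave and norm-continuous, hence weakly upper semicontinuous. It is affine in $(P,Q)$. The minimax theorem [8] gives one $\xi$ with $\Phi(\xi;P,Q)\ge\rho/4$ on all of $\Gamma_y\times\Gamma_u$.

Let $s=\kappa\ln\sup_Q\mathbb E_Qe^{\xi/\kappa}\in[-1,1]$, and put $\xi_{yu}=\xi-s$. Then $\mathbb E_Qe^{\xi_{yu}/\kappa}\le1$, and Jensen's inequality gives Eq. (10). Furthermore,

$$\mathbb E_Pe^{-\xi}\le1-\rho/4-\kappa(e^{s/\kappa}-1)\le e^{-\rho/4-s},$$

so $\mathbb E_Pe^{-\xi_{yu}}\le e^{-\rho/4}$. Eq. (11) follows from Jensen's inequality and from $e^{-x}\ge1-x+x^2/4$ for $x\le2$. ∎

Intuitively, $\xi_{yu}$ is evidence for $y$ against $u$. A union bound over Eq. (4) would control false evidence with a term $d\ln(n/d)$, which is too large for weak annotators. The next lemma replaces the sample size by the total second moment.

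**Lemma 3.2.** *Let $|\ell(x,\pi,u)|\le t$, where $t\ge1$, and suppose $\mathbb E[e^{\ell(x,\pi,u)}\mid x]\le1$ for all $x,u$. Put $V=\sum_u\mathbb E\,\ell(x,\pi,u)^2$. For $z\ge1$, with probability at least $1-2e^{-z}$,*

$$\sup_{h\in\mathcal H}\sum_{i\le n}\ell(x_i,\pi_i,h(x_i))\lesssim dt+d\ln\big(K(1+nV/d)\big)+z.$$

*Proof.* Write $\ell_u=\ell(x,\pi,u)$, $b_u=e^{\ell_u/2}-1$ and $G_u=\mathbb 1[b_u>1]$. The assumption gives $\mathbb E[b_u^2\mid x]\le-2\,\mathbb E[b_u\mid x]$.

Let $p(x)=\Pr(\max_uG_u=1\mid x)$. Since $G_u=1$ implies $\ell_u>1$, we have $\mathbb Ep(x)\le V$. Using extra randomness, attach to each example a mark $F\in\{0,1\}$ with $F\ge\max_uG_u$ and $\Pr(F=1\mid x)=\min\{1,e^tp(x)\}$.

Put $\kappa_u(x)=\mathbb E[b_uG_u\mid x,F=1]$, or zero if $p(x)=0$. Then $0\le\kappa_u\le1$. Indeed, if $e^tp(x)\le1$ this follows from $b_u\le e^t$, and otherwise from $\mathbb E[e^{\ell_u/2}\mid x]\le1$. Now decompose

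$$\ell_u/2\le\underbrace{G_u\ln(1+b_u)-\kappa_uF}_{\gamma_u}+\underbrace{b_u(1-G_u)+\kappa_uF}_{\beta_u}.$$

The term $\gamma_u$ vanishes on unmarked examples, and $\mathbb E[e^{\gamma_u}\mid x,F=1]=(1+\kappa_u)e^{-\kappa_u}\le1$. Condition on all instances and marks. The expectation of $\sup_h\exp(\sum_i\gamma_{h(x_i)})$ is then at most the number of restrictions of $\mathcal H$ to the $N$ marked instances. As $N$ is binomial, $\mathbb E\binom Nj\le(ne^tV)^j/j!$. Eq. (4) and Markov's inequality give, with probability at least $1-e^{-z}$,

$$\sup_h\sum_i\gamma_{h(x_i)}\le d\ln\big(e(1+ne^tVK^2/d)\big)+z.$$

For the other term, $|\beta_u|\le2$ and $\mathbb E[\beta_u\mid x]=\mathbb E[b_u\mid x]$. Also $\mathbb E[\kappa_u^2F\mid x]\le\mathbb E[b_uG_u\mid x]\le\mathbb E[b_u^2G_u\mid x]$. Hence

$$\mathbb E[\beta_u^2\mid x]\le2\,\mathbb E[b_u^2\mid x]\le-4\,\mathbb E[\beta_u\mid x].$$

Since $|b_u|\le e^t|\ell_u|$, we have $\mathbb E\max_u\beta_u^2\le2e^{2t}V$. Apply Lemma 2.1 to $-\beta_u$ with $a=d/n$. The means are nonnegative, so this gives the required bound on $\sup_h\sum_i\beta_{h(x_i)}$. ∎

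#### 3.3.2. Locating the Errors of a Classifier

Fix any $g:X\to Y$ and let $A=\{g\ne h^*\}$. Suppose that we know numbers $r,z$ with

$$\mathcal D(A)\le r,\qquad\epsilon\le r\le2,\qquad z\ge d\ln(eK)+\ln(1/\delta).\tag{12}$$

By Eq. (8), $\lambda d\ln(1/r)\le z$. This is the only use of the choice of $\lambda$ in the upper bound.

A *menu* is a set $U\subseteq\{(x,u):u\ne g(x)\}$ of corrections still under consideration. Define

$$\zeta_U(x,\pi,u)=\mathbb 1[(x,u)\in U]\,\xi_{u,g(x)}(\pi),\qquad v(U)=\sum_u\mathbb E\,\zeta_U(x,\pi,u)^2,$$

$$A_U=\{x:(x,h^*(x))\in U\},\qquad\mu(B)=\mathbb E\big[\mathbb 1[x\in B]\,\xi_{h^*(x),g(x)}(\pi)\big]\quad(B\subseteq A).$$

By Eq. (11), $\mu$ is a measure on $A$ with $\frac\rho4\mathcal D(B)\le\mu(B)\le2\mathcal D(B)$. The quantities $v$, $A_U$ and $\mu$ are used only in the analysis.

A *stage* has parameters $k\ge k_0$ and $0<W\le4r$. Put

$$\eta=r/k,\qquad M=K/\eta,\qquad n=\lceil C_2k^3z/W\rceil,\qquad\tau=nW/(C_1k).$$

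The absolute constants $C_1,C_2,k_0$ are chosen sufficiently large, in this order. Each of the following procedures draws $n$ fresh examples.

– **PRUNE($U$).** If $W\ge M^{-4}$, return $U$. Otherwise, call $h\in\mathcal H$ *light* if $\sum_i\zeta_U(x_i,\pi_i,h(x_i))^2\le8nW$. Start with $U'=\emptyset$. While some light $h$ has $(x_i,h(x_i))\in U\setminus U'$ for more than $\eta n$ indices, add to $U'$ all pairs $(x,h(x))$ that lie in $U$. Return $U'$.

– **FLAG($U$).** Call $h\in\mathcal H$ *unrefuted* if

$$\max_{h'\in\mathcal H}\ \sum_{i:\,h(x_i)=g(x_i)}\zeta_U(x_i,\pi_i,h'(x_i))\le\tau.\tag{13}$$

If there is no such $h$, return $\emptyset$. Otherwise start with $I=\{h\ne g\}$, for the unrefuted $h$ that disagrees with $g$ on the fewest examples. While some unrefuted $h$ agrees with $g$ on more than $\eta n$ examples in $I$, replace $I$ by $I\cap\{h\ne g\}$. Return $I$.

**Lemma 3.3** (One Stage)**.** *Suppose $\mu(A_U)\le W$ and $v(U)\le WM^6$. Let $U'=\mathrm{PRUNE}(U)$, and let $I$ be the intersection of two independent runs of $\mathrm{FLAG}(U')$. With probability at least $1-e^{-z}/k$:*

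1. $v(U')\le WM^5$;
2. $\mathcal D(A_U\setminus A_{U'})\lesssim\eta$;
3. $\mu(A_{U'}\setminus I)\le W/2$;
4. $\mathcal D(I\setminus A)\lesssim\eta$.

*The implied constants do not depend on $k_0$.*

*Proof.* We apply the preceding lemmas with confidence parameter $kz$. Since $nW\ge k^3z$ and $nr\ge k^3z/4$, each Chernoff bound below also fails with probability at most $e^{-kz}$. The total failure probability is at most $12e^{-kz}\le e^{-z}/k$. Note that $M\ge Kk/2\ge k_0$.

*Claims 1 and 2.* If $W\ge M^{-4}$, then $U'=U$ and $v(U)\le4K\le M\le WM^5$.

Suppose $W<M^{-4}$. Each step of PRUNE covers more than $\eta n$ new pairs $(i,u)$ out of $Kn$, so there are at most $M$ steps. Apply Lemma 2.1 to $G=\zeta_U^2$, with $V\le4WM^6$ and $a=W$. Every light $h$ then satisfies $\mathbb E\,\zeta_U(x,\pi,h(x))^2\lesssim W\ln M$. Thus $v(U')\lesssim WM\ln M$, which gives claim 1 for large $k_0$.

By Eq. (11), $\mathbb E\,\zeta_U(x,\pi,h^*(x))^2\le4W$. A Chernoff bound shows that $h^*$ is light. At termination, $A_U\setminus A_{U'}$ therefore contains at most $\eta n$ examples. This set is the intersection of $A_U$ with at most $M$ sets $\{h\ne h^*\}$, so it lies in a fixed class of VC dimension $\lesssim zM\ln M$. Apply Lemma 2.1 to the indicators of that class, with $a=\eta$. Since $n\ge k^3zM^4$,

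$$\mathcal D(A_U\setminus A_{U'})\lesssim\eta+\frac{zM\ln^2M+kz}{n}\lesssim\eta.$$

*The target is unrefuted.* Condition on a menu $U'$ satisfying claim 1, and consider one run of FLAG. Put

$$\ell(x,\pi,u)=\mathbb 1[x\notin A]\,\zeta_{U'}(x,\pi,u)/(2\lambda).$$

Outside $A$ the true class is $g(x)$. By Eq. (10), Lemma 3.2 thus applies with $t=1/\lambda$ and $V\le WM^5/\lambda^2$. For $h=h^*$, it bounds the left side of Eq. (13) by a constant times

$$d+\lambda d\ln\Big(K\Big(1+\frac{nWM^5}{\lambda^2d}\Big)\Big)+kz\ \lesssim\ z\ln(C_2k)+kz.$$

Here we used $nW\lesssim C_2k^3z$ and $M=Kk/r$, and that each of $\lambda d\ln(1/r)$, $\lambda d\ln(1/\lambda)$, $d\ln K$ and $d\ln(z/d)$ is at most $z$. Since $\tau\ge(C_2/C_1)k^2z$, the target is unrefuted when $C_2$ is large relative to $C_1$.

By a Chernoff bound, $A$ contains at most $2rn$ examples. The starting set of FLAG contains no more than this. Hence the output $I'$ of this run is an intersection of at most $2k+1$ sets $\{h\ne g\}$, each with $h$ unrefuted. The stopping rule, applied to $h^*$, shows that $I'\setminus A$ contains at most $\eta n$ examples.

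*Claim 3.* Let $f_h=\mathbb 1[h(x)=g(x)]\,\zeta_{U'}(x,\pi,h^*(x))$. Its mean is $\mu(A_{U'}\cap\{h=g\})$. By Eq. (11), Lemma 2.1 applies with $V\le4W$. If $h$ is unrefuted, choosing $h'=h^*$ in Eq. (13) gives $\sum_if_h(x_i,\pi_i)\le\tau$. With $a=W/(C_1k)$ we obtain

$$\mu(A_{U'}\cap\{h=g\})\lesssim\frac W{C_1k}+\frac{z\ln(C_1k)+kz}{n}.$$

For large $C_1$ and then large $C_2$, the left side is at most $W/(12k)$. Summing over at most $2k+1$ hypotheses gives $\mu(A_{U'}\setminus I')\le W/4$. The two runs together miss at most $W/2$.

*Claim 4.* For one run, put $B(S)=I'\setminus A$ if $h^*$ is unrefuted and $A$ contains at most $2rn$ examples. Otherwise put $B(S)=\emptyset$. This set contains at most $\eta n$ examples and lies in a fixed class of VC dimension $\lesssim k^2z$. Lemma 2.2 gives $\mathcal D(I\setminus A)\lesssim\eta+k^2z/n\lesssim\eta$. ∎

Algorithm 1 chains the stages. Put $W_j=2^j\rho r/400$, and let $J$ be the least integer with $W_J\ge2r$.

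**Algorithm 1** The error location procedure.

```
procedure LOCATE(g, r, z)
    U ← {(x,u) : u ≠ g(x)};  I ← ∅
    for j = J down to 0 do
        W ← W_j;  k ← k₀(j+1)²
        U ← PRUNE(U)
        I_j ← intersection of two independent runs of FLAG(U)
        I ← I ∪ I_j;  U ← U \ (I_j × Y)
    end for
    return I
end procedure
```

**Proposition 3.2.** *Under Eq. (12), LOCATE uses $\lesssim z/(r\rho)$ examples. With probability at least $1-e^{-z}$, its output satisfies $\mathcal D(I\triangle A)\le r/100$.*

*Proof.* Let $M_j$ be the value of $M$ at stage $j$. All $W_j$ are at most $4r$. Initially $\mu(A_U)\le2r\le W_J$ and $v(U)\le4K\le W_JM_J$.

After a successful stage $j\ge1$, claim 3 gives $\mu(A_U)\le W_{j-1}$. Since $M_j\le4M_{j-1}$ and $M_{j-1}\ge k_0$, claim 1 gives $v(U)\le W_jM_j^5\le W_{j-1}M_{j-1}^6$. Thus Lemma 3.3 applies at each stage, conditionally on the earlier ones. The failure probabilities sum to at most $e^{-z}$.

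At the end $\mu(A_U)\le\rho r/800$, so $\mathcal D(A_U)\le r/200$. Every other point of $I\triangle A$ was pruned or wrongly flagged at some stage. By claims 2 and 4, these points have mass $\lesssim\sum_jr/(k_0(j+1)^2)$, which is at most $r/200$ for large $k_0$. Finally, the number of examples is $\lesssim\sum_j(j+1)^62^{-j}z/(r\rho)\lesssim z/(r\rho)$. ∎

#### 3.3.3. Learning-theoretic Properties of Locate and Repair

Locating an error does not yet reveal the correct class. However, on the located region $\mathcal H$ has a cover of size $e^{O(z)}$, and LOCATE can estimate the risk of all its members from one sample. Algorithm 2 uses this to halve the risk in each round. All samples in it are fresh, and $C_3$ is a large absolute constant.

**Algorithm 2** The Locate and Repair algorithm.

```
procedure LOCATE_AND_REPAIR(H, Γ, ε, δ)
    g ← any classifier;  i₀ ← ⌈log₂(1/ε)⌉
    for i = 0 to i₀ − 1 do
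        r ← 2^(−i);  z ← d ln(eK) + ln(5/δ) + i₀ − i
        I ← LOCATE(g, r, z)
        Draw n = ⌈C₃z/r⌉ instances; stop if more than 4rn lie in I
        N ← one hypothesis per restriction of H to those in I
        z′ ← z + ln|N|
        For each f ∈ N, let g_f equal f on I and g elsewhere
        I_f ← LOCATE(g_f, 2r, z′), with one sample shared by all f
        Draw ⌈C₃z′/r⌉ instances
        g ← the g_f whose set I_f contains the fewest of them
    end for
    return g
end procedure
```

*Proof of the upper bound in Theorem 3.1.* Suppose $L(g)\le r$ at the start of a round. Each of the following five statements fails with probability at most $e^{-z}$, given the preceding ones.

1. $\mathcal D(I\triangle A)\le r/100$, by Proposition 3.2. In particular $\mathcal D(I\cup A)\le2r$, so every $g_f$ has risk at most $2r$.
2. At most $4rn\lesssim z$ instances fall in $I$, by a Chernoff bound. Eq. (4) then gives $z'\lesssim z$.
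3. The hypothesis $f^*\in N$ that agrees with $h^*$ on those instances satisfies $\mathcal D(I\cap\{f^*\ne h^*\})\le r/100$. This is Lemma 2.1 for $G=\mathbb 1[x\in I,\,u\ne h^*(x)]$, with $V\le2r$, $a$ a small constant multiple of $r$, and $C_3$ large. Hence $L(g_{f^*})\le2r/100$.
4. $|\mathcal D(I_f)-L(g_f)|\le2r/100$ for all $f\in N$, by Proposition 3.2 and a union bound.
5. The last sample estimates every $\mathcal D(I_f)$ within $r/100$. This follows from Bernstein's inequality and a union bound, since $\mathcal D(I_f)\le3r$.

The selected classifier thus has risk at most $2r/100+2\cdot3r/100\le r/2$. After the last round the risk is at most $\epsilon$. The failure probabilities $5e^{-z}$ sum over the rounds to at most $\delta$.

Each round uses $\lesssim z/(r\rho)$ examples. Writing $j=i_0-i$, we have $1/r\le2^{1-j}/\epsilon$. The total is therefore at most a constant times

$$\sum_{j\ge1}\frac{d\ln(eK)+\ln(5/\delta)+j}{2^j\epsilon\rho}\lesssim\frac{d\ln K+\ln(1/\delta)}{\epsilon\rho}.\qquad∎$$

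## 4. Analysis of Specific Annotators

We first return to the parameters of [5]. Consider all annotators that satisfy Eq. (6) and always give the true class a positive degree. We may assume $\alpha\le\phi$ and $1-k_*\le(K-1)\alpha$, as the parameters of any annotator satisfy these inequalities. Put

$$s=1-\phi,\qquad\Delta=\max\{k_*-\alpha,0\},\qquad\nu=\min\{\alpha,1-k_*\},\qquad w=\ln(1+\Delta/\nu),$$

with $w=\infty$ if $\nu=0$. The second entry of the minimum below is read as infinite when $\Delta=0$.

**Corollary 4.1.** *For $\epsilon,\delta\le c_0$, the sample complexity $m$ for these annotators satisfies $m_0\lesssim m\lesssim m_0\ln K$, where*

$$m_0=\frac1\epsilon\min\Big\{\frac{d+\ln(1/\delta)}{s},\ \frac{d+\ln(1/\delta)}{\Delta}+\frac{d\ln(1/\epsilon)+\ln(1/\delta)}{\Delta w}\Big\}.$$

*It is finite exactly when $\phi<1$ or $k_*>\alpha$. Moreover, $m\lesssim(d\ln K+\ln(1/\delta))/(\epsilon\theta)$.*

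*Proof.* The learner may replace every degree in $(0,1)$ by $1/2$, which preserves the constraints. We can therefore work on the scale $\{0,1/2,1\}$, where they define an annotator model. Since $\theta\le-\log_2(1-s/2)\le s$, all claims follow from Theorem 3.1 once we show

$$\rho_\lambda\asymp s+\Delta\min\{1,\lambda w\}.$$

*Lower estimate.* Let $P\in\Gamma_y$ and $Q\in\Gamma_u$. Eq. (3) for the event $\{\pi(u)=0\}$ gives $H_\lambda\ge s/8$.

Suppose $\Delta>0$, and let $B=\{\pi(y)=1>\pi(u)\}$ and $B'=\{\pi(u)=1>\pi(y)\}$. Both $P(B)-P(B')$ and $Q(B')-Q(B)$ are at least $\Delta$, while $P(B'),Q(B)\le\nu$. If $\Delta>10\nu$, Eq. (3) for $B$ gives $H_\lambda\gtrsim\Delta\min\{1,\lambda w\}$.

Otherwise let $f=\mathbb 1_B-\mathbb 1_{B'}$ and $x=\mathbb E_Pf-\mathbb E_Qf\ge2\Delta$. By the Cauchy–Schwarz inequality,

$$x^2\le4H_{1/2}\,(\mathbb E_Pf^2+\mathbb E_Qf^2)\le4H_{1/2}\,(x+4\nu).$$

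Thus $H_{1/2}\gtrsim\Delta^2/(\Delta+\nu)\asymp\Delta w$, and Eq. (1) gives $H_\lambda\gtrsim\lambda\Delta w$.

*Upper estimate.* If $k_*<\alpha$, raise $k_*$ to $\alpha$. This shrinks the model and keeps $\Delta=0$. Define $P$ as follows. Degree 1 goes to both $y$ and $u$, only $y$, only $u$, or neither, with respective probabilities

$$\alpha-\nu,\qquad\nu+\Delta,\qquad\nu,\qquad1-k_*-\nu.$$

In the last case a uniformly chosen third class gets degree 1, which is allowed since $1-k_*-\nu\le(K-2)\alpha$. The remaining degrees are $1/2$ for $y,u$ and 0 for other classes. Finally, if $\pi(u)=1/2$, lower it to 0 with probability $\sigma=s/(1-\alpha)$, taken to be zero if $\alpha=1$.

Then $P\in\Gamma_y$, and exchanging $y$ and $u$ gives $Q\in\Gamma_u$. With $a=(\nu+\Delta)^{1-\lambda}\nu^\lambda+\nu^{1-\lambda}(\nu+\Delta)^\lambda$, we have

$$1-H_\lambda(P,Q)\ge\alpha-\nu+(1-\sigma)(1-k_*-\nu+a).$$

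Since $\nu\le1-\alpha$, this yields $H_\lambda\le2s+(2\nu+\Delta-a)$. The bracket is at most $\Delta$, because $a\ge2\nu$. For $\nu>0$ it is also at most $\lambda w\Delta$, because $a=(\nu+\Delta)e^{-\lambda w}+\nu e^{\lambda w}$ and $e^x\ge1+x$. ∎

Compared with Eq. (7), this saves a factor $1/(\epsilon\theta)$ and removes the logarithms in $d$, $\epsilon$ and $\theta$. It also covers many annotators with $\theta=0$, such as the doctor of [5, Example 3.1] whenever the doctor's accuracy exceeds $1/2$.

The three parameters ignore the values of intermediate degrees. These values can change the rate.

**Example 4.1** (Graded Confidence)**.** Let $K=2$ and $a\in(0,1)$. The annotator gives degree 1 to one class and degree $e^{-T}$ to the other, where $T$ is a positive integer. We assume only that, on each instance, $\Pr(T\ge t)\ge t^{-a}$ for all integers $t\ge1$, and that given $T$ the odds that the preferred class is wrong are at most $e^{-T}$. These constraints are convex.

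Take $t=\lceil4/\lambda\rceil$. The event that $y$ is preferred and $T\ge t$ has probability at least $t^{-a}/2$ if $y$ is true, and at most $e^{-t}$ otherwise. Eq. (3) gives $\rho_\lambda\gtrsim\lambda^a$. When all constraints are equalities,

$$H_\lambda=\mathbb E\,\frac{(1-e^{-\lambda T})(1-e^{-(1-\lambda)T})}{1+e^{-T}}\le\mathbb E\min\{1,\lambda T\}\lesssim\frac{\lambda^a}{1-a}.$$

For fixed $a$ and $\delta$, the sample complexity therefore has order $d\ln^a(1/\epsilon)/\epsilon$. Every exponent between 0 and 1 occurs, although $\rho_{1/2}\asymp1$ throughout.

**Example 4.2** (The Factor $\ln K$)**.** Suppose that the true class gets degree 1, and each other class independently gets degree 0 or 1 with equal probability. Eq. (3) gives $\rho_\lambda\asymp1$. Take $d$ equally likely instances with independent uniform classes, and $m\le(d/8)\log_2K$.

With probability at least $3/4$, a given instance is seen $t\le\frac12\log_2K$ times. The classes never excluded on it are equally likely to be true, and their number is $1+\mathrm{Bin}(K-1,2^{-t})$. Any prediction is then correct with probability at most $2^t/K\le K^{-1/2}$, so the expected risk exceeds $1/5$. Hence the factor $\ln K$ in Eq. (9) cannot be removed for all models.

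## 5. Conclusion

We have determined the worst-case sample complexity of realizable LFL for annotators that are unknown, instance-dependent and described by credal sets. The characterization is exact up to constants for a fixed number of classes, and answers in this setting the request of [5] for tighter bounds and matching lower bounds. The main new step is to locate the errors of a classifier in stages ordered by the strength of their evidence. The following problems remain open.

– Locate and Repair searches over restrictions of $\mathcal H$. It would be useful to know for which annotator models the optimal rate can be attained efficiently, given a supervised learning oracle.

– Eq. (9) concerns the hardest class of each dimension and leaves a factor $\ln K$ between its two sides. A characterization for each individual class, as is available for precise labels [16], would be stronger.

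– Example 2.1(b) rules out vanishing excess risk for unrestricted agnostic problems. The best trade-off between approximation factor and sample size, for a general model $\Gamma$, is not settled here.
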